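\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[width=155mm,top=25mm,bottom=25mm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

\title{Sharp convergence orders for semi-Lagrangian schemes in fully actuated
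control problems constrained to a convex polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error estimates for semi-Lagrangian discretizations of Hamilton--Jacobi--Bellman
equations usually require that no control can push the state out of the
computational domain. We drop this requirement and treat the domain, a convex
polytope, as a state constraint. The system is control-affine and fully actuated,
the controls are unconstrained, the running cost is uniformly convex with
quadratic growth in the control, and the final cost is Lipschitz. If the dynamics,
the running cost and its gradient in the control are of class $C^k$, $k\ge2$, we
prove that the maximum norm error on shape-regular triangulations is
$O(\dt+\dx^{2k/(2k+1)})$ up to a logarithmic factor. An example shows that this
exponent is optimal for every $k$. For $C^\infty$ data every order below one is
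attained, but order one can fail by more than any power of the logarithm. On a box
with a tensor grid the error is $O(\dt+\dx|\log\dx|)$ already for $k=2$. We need no
discount, no relation between $\dt$ and $\dx$, and no assumption on the optimal
controls or on their contacts with the boundary. The constants grow at most
linearly with the horizon.
\end{abstract}

\section{Introduction}

Semi-Lagrangian (SL) schemes compute the value function of an optimal control
problem by applying the Dynamic Programming Principle over one time step $\dt$ and
interpolating on a mesh of size $\dx$, see \cite{BCD,FF}. For Lipschitz data the
classical theory gives order $1/2$ when $\dt$ and $\dx$ are comparable \cite{FG}.
Computations often display order one, and much work has gone into explaining this.
The time-discrete scheme has order one under semiconcavity assumptions \cite{SAF},
and $L^1$ estimates for convex Hamiltonians are proved in \cite{BC}. Bounds linear
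in $\dt$ and $\dx$ are stated by de Frutos and Novo \cite{DN1,DN2} and by Alla and
Mayer \cite{AM}. The bound in \cite{DN2} involves a discrete Lipschitz constant of
the computed controls. The one in \cite{AM}, which is our starting point, involves
the oscillation $M_u$ of the controls and requires a large discount factor.

The papers \cite{AM,DN1,DN2} work on a polytope $\Omega$ and assume that
\begin{equation}\label{eq:inv}
x+\dt\,f(x,t,u)\in\Omega\qquad\text{for all $x\in\Omega$ and for \emph{all} controls $u$.}
\end{equation}
This condition fails whenever the controller can move the state in every direction.
It also fails in both numerical tests of \cite{AM}. A standard remedy is to
minimize only over the controls that keep the state in $\Omega$. The scheme then
approximates a problem with state constraints \cite{Soner,CDL}, and we ask whether
a linear error bound survives.

The constrained scheme was analyzed by Camilli and Falcone \cite{CF}. First order
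estimates are known for the time discretization alone \cite{DH,BCL}, and a
penalized scheme is studied in \cite{KJK}. For the vanishing viscosity
approximation with viscosity $\eps$, which is the usual model for the interpolation
error, the rate for uniformly convex Hamiltonians without constraints is
$\eps|\log\eps|$, see \cite{CD,CG}. With state constraints the rate $\sqrt\eps$, and
improvements for particular classes of data, are obtained in \cite{HT,DNT}. One
obstacle is that the value function need not be semiconcave up to the boundary,
even for smooth data. We know of no earlier estimate of order larger than $1/2$ for
the fully discrete scheme with active state constraints and comparable $\dt$ and
$\dx$.

We determine the order for fully actuated control-affine systems on convex
polytopes, with unconstrained controls, a uniformly convex running cost of
quadratic growth and a Lipschitz final cost. Let $v$ be the value function, $V$ its
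approximation, and $k\ge2$ the smoothness of the data in the sense of
\ref{H1}--\ref{H2} below. On any shape-regular triangulation of a polytope with $m$
facets we prove (Theorem~\ref{th:main})
\[
-C\bigl(\dt+\dx|\log\dx|\bigr)\le V-v\le
C\bigl(\dt+\dx^{\frac{2k}{2k+1}}|\log\dx|^{2m+1}\bigr).
\]
The exponents $\frac45,\frac67,\frac89,\dots$ are optimal
(Theorem~\ref{th:sharp}). Thus every additional derivative of the data improves the
worst-case order, although the scheme is only first order consistent. For
$C^\infty$ data the error is $O(\dt+\dx^\alpha)$ for all $\alpha<1$, and yet it can
exceed $\dx|\log\dx|^p$ for every $p$. The loss depends on the mesh: on a box with a
tensor grid and multilinear interpolation we obtain
$\|v-V\|_\infty\le C(\dt+\dx|\log\dx|)$ for $k=2$. These estimates contain no term
like $M_u$ and include the undiscounted case, which is left open in \cite{AM}.

The proof views the scheme as a controlled Markov chain \cite{KD} and has three
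parts. First, we compare each path of the chain with a finite family of constrained
minimizers, and an exponential maximal inequality gives the bound from below.
Second, we show that the chain can follow any polynomial arc in $\Omega$, including
arcs that touch the boundary, at an extra cost $O(\dx|\log\dx|)$. Third, an optimal
trajectory may change face infinitely often, but we show that it can be replaced by
about $K$ admissible polynomial arcs at an extra cost $O(K^{-2k})$. Balancing $K\dx$
against $K^{-2k}$ gives the exponent.

Section~\ref{sec:2} describes the problem and the scheme. The error estimates are
proved in Section~\ref{sec:3}, and the test problems showing their sharpness are in
Section~\ref{sec:4}. Section~\ref{sec:5} lists what remains open.

\section{Optimal control problem}\label{sec:2}

Let
\[
\Omega=\{x\in\R^d:\ \delta_i(x)\ge0,\ i=1,\dots,m\},\qquad
\delta_i(x)=n_i\cdot x+\delta_i(0),\quad|n_i|=1,
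\]
be a compact convex polytope with nonempty interior. For $x\in\Omega$ and
$t\in[0,T]$ consider
\[
\dot y(s)=f(y(s),s,u(s)),\quad y(t)=x,\qquad f(x,t,u):=b(x,t)+B(x,t)u,
\]
where $B$ is an invertible $d\times d$ matrix. A control $u\in L^2(t,T;\R^d)$ is
admissible if $y(s)\in\Omega$ for all $s\in[t,T]$. Given $\lambda\ge0$, the value
function is
\[
v(x,t)=\inf_{u\text{ admissible}}\Bigl\{\int_t^Te^{-\lambda(s-t)}g(y(s),s,u(s))\,ds
+e^{-\lambda(T-t)}\psi(y(T))\Bigr\}.
\]
The associated Hamilton--Jacobi--Bellman equation is
\[
-v_t+\lambda v+\sup_{u\in\R^d}\{-f(x,t,u)\cdot\nabla v-g(x,t,u)\}=0,\qquad v(\cdot,T)=\psi,
\]
with the state constraint boundary condition of \cite{Soner}. Our proofs use only
the control formulation and the Dynamic Programming Principle.

\paragraph{Space discretization.}
Let $x_j\in\Omega$ be finitely many nodes and let
$\mathbf I_1[w](y)=\sum_j\beta_j(y)w(x_j)$ be an interpolation operator with
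continuous weights $\beta_j\ge0$. We require, for $y\in\Omega$ and for a constant
$\kappa$,
\begin{equation}\label{eq:mesh}
\begin{gathered}
\sum_j\beta_j(y)=1,\qquad\sum_j\beta_j(y)x_j=y,\qquad\beta_j(x_j)=1,\\
\beta_j(y)=0\ \text{ if }|y-x_j|>\dx,\qquad\Lip(\mathbf I_1[w])\le\kappa\Lip(w).
\end{gathered}
\end{equation}
This holds for piecewise linear interpolation on a shape-regular triangulation of
$\Omega$, and for multilinear interpolation on any tensor grid of a box. In both
cases $\dx$ is the largest diameter of a cell.

\paragraph{The scheme.}
Let $t_n=n\dt$ with $T/\dt\in\mathbb N$. We set $V(x_j,T)=\psi(x_j)$ and
\begin{equation}\label{eq:SL}
V(x_j,t_n)=\min_{u}\Bigl\{\dt\,g(x_j,t_n,u)
+e^{-\lambda\dt}\,\mathbf I_1[V(\cdot,t_{n+1})]\bigl(x_j+\dt f(x_j,t_n,u)\bigr)\Bigr\}.
\end{equation}
The minimum is over the nonempty compact set of those $u\in\R^d$ for which the foot
$x_j+\dt f(x_j,t_n,u)$ lies in $\Omega$. The norm $\|v-V\|_\infty$ is the maximum
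over all nodes and time levels. We will use the parameters
\[
h:=\dt+\dx,\qquad\eps:=\min\{\dx,\ \dx^2/\dt\},\qquad\text{so that}\quad
\eps\le h\le2(\dt+\eps).
\]

\section{Error estimates}\label{sec:3}

Fix an integer $k\ge2$. The functions $b,B,g$ are defined for all
$(x,t)\in\R^d\times\R$, and we assume the following.
\begin{enumerate}[label={(H\textsubscript{\arabic*})}]
\item\label{H1} $b$ and $B$ are of class $C^k$ and are bounded together with their
derivatives up to order $k$. The inverse $B^{-1}$ is bounded.
\item\label{H2} $g$ and $g_u$ are of class $C^k$ and are bounded together with their
derivatives up to order $k$ when $u$ ranges in a bounded set. Moreover, for some
$M_g$,
\[
M_g^{-1}I\le g_{uu}\le M_gI,\quad|g_x|+|g_t|\le M_g(1+|u|^2),\quad
|g_{ux}|+|g_{ut}|\le M_g(1+|u|).
\]
\item\label{H3} $\psi$ is Lipschitz on $\Omega$.
\end{enumerate}
For instance, \ref{H2} holds for $g=g_0(x,t)+\frac12|u|^2$ with $g_0$ bounded in
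$C^k$.

The letters $C,c$ denote positive constants that depend on $\Omega$, $k$, $\kappa$,
the bounds in \ref{H1}--\ref{H3} and an upper bound for $\lambda$. They do not
depend on $T$, $\dt$ or $\dx$. We always suppose that $h$ is smaller than such a
constant.

\paragraph{Reduction to a short horizon.}
We use the velocity $q=f(x,t,u)$ as control. On an interval $[s,s+D]$ with
$0<D\le1$, which we translate to $[0,D]$, the running cost of a path $\gamma$ is
\[
\cA(\gamma)=\int_0^DL(\gamma,t,\dot\gamma)\,dt,\qquad
L(x,t,q):=e^{-\lambda t}g\bigl(x,s+t,B^{-1}(q-b)\bigr),
\]
where $b$ and $B$ are evaluated at $(x,s+t)$. The function $L$ satisfies \ref{H2}
for $t\in[0,1]$, uniformly in $s$. In particular, both $L$ and $q\cdot L_q-L$ lie
between $c|q|^2-C$ and $C(1+|q|^2)$. Set
\[
H:=L_{qq},\qquad R:=L_x-L_{qx}q-L_{qt}.
\]
These functions are of class $C^{k-1}$, and $|R|\le C(1+|q|^2)$. With a path
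$\gamma\in W^{2,\infty}$ we associate
\begin{equation}\label{eq:mu}
p(t):=L_q(\gamma,t,\dot\gamma),\qquad\mu(t):=\dot p-L_x=H\ddot\gamma-R.
\end{equation}
For $|q|\le C$ and arbitrary $e,w\in\R^d$, expanding first in $w$ and then in $e$
gives
\begin{equation}\label{eq:taylor}
c|w|^2-C|e|^2\le L(x+e,t,q+w)-L-L_x\cdot e-L_q\cdot w\le C(|w|^2+|e|^2),
\end{equation}
where $L,L_x,L_q$ are evaluated at $(x,t,q)$.

Regularity of constrained minimizers is known in many settings; see \cite{CCC} for
smooth domains. We give a short proof, also by penalization, that covers corners.

\begin{lemma}\label{lem:reg}
Let $x,y\in\Omega$ with $|x-y|\le M_0D$. Among the paths in $\Omega$ from $x$ to $y$
there is a minimizer $\gamma\in W^{2,\infty}$ of $\cA$ such that, for a.e.\ $t$,
\begin{equation}\label{eq:reg}
|\dot\gamma|+|\ddot\gamma|\le C,\qquad
\mu(t)\cdot(z-\gamma(t))\le0\quad\text{for all }z\in\Omega.
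\end{equation}
The constant depends on $M_0$ but not on $D$.
\end{lemma}

\begin{proof}
Let $\gamma_\eta$ minimize $\cA(\gamma)+\frac1{2\eta}\int\dist(\gamma,\Omega)^2$
among all paths in $\R^d$ from $x$ to $y$. By the growth conditions it is a $C^2$
solution of the Euler--Lagrange equation
\[
H\ddot\gamma_\eta=R+\mu_\eta,\qquad\mu_\eta:=(\gamma_\eta-\pi(\gamma_\eta))/\eta,
\]
where $\pi$ is the projection onto $\Omega$. Comparison with the segment gives
\[
\int_0^D\bigl(|\dot\gamma_\eta|^2+\eta^{-1}\dist(\gamma_\eta,\Omega)^2\bigr)dt\le CD.
\]
Hence $\varrho_\eta:=\max_t\dist(\gamma_\eta,\Omega)\to0$ as $\eta\to0$. The energy
$\dot\gamma_\eta\cdot L_q-L-\dist(\gamma_\eta,\Omega)^2/(2\eta)$ has bounded mean,
and its derivative $-L_t$ is bounded in $L^1$. So the energy is bounded, and
$|\dot\gamma_\eta|^2\le C(1+\varrho_\eta^2/\eta)$.

If $\varrho_\eta>0$, it is attained at an interior time $t$. Let $\nu$ be the unit
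vector in the direction of $\mu_\eta(t)$. By convexity
$\nu\cdot(\gamma_\eta(t')-\pi(\gamma_\eta(t)))\le\dist(\gamma_\eta(t'),\Omega)$,
with equality at $t'=t$. Thus $\nu\cdot\ddot\gamma_\eta(t)\le0$, and the equation
gives $\varrho_\eta/\eta\le C|R|\le C(1+\varrho_\eta^2/\eta)$. For small $\eta$ it
follows that $\varrho_\eta\le C\eta$, so $\mu_\eta$, $\dot\gamma_\eta$ and
$\ddot\gamma_\eta$ are bounded. A subsequence converges in $C^1$ and weakly$^*$ in
$W^{2,\infty}$ to a constrained minimizer. The inequality
$\mu_\eta\cdot(z-\gamma_\eta)\le0$ for $z\in\Omega$ passes to the limit.
\end{proof}

Suppose that $\gamma$ minimizes $\cA(\gamma)+\Psi(\gamma(D))$ among the paths in
$\Omega$ starting at $x$, where $\Psi$ is Lipschitz. Comparison with the constant
path gives $\int|\dot\gamma|^2\le CD$, and so $|\gamma(D)-x|\le CD$. Therefore a
minimizer can be chosen to satisfy \eqref{eq:reg}, with a constant depending on
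$\Lip(\Psi)$. We call it a \emph{regular minimizer}.

\begin{lemma}\label{lem:lip}
There is $\Lambda$, independent of $T$, such that $\Lip(v(\cdot,t))\le\Lambda$ for all $t$.
\end{lemma}

\begin{proof}
Let $t<T$ and $D=\min\{1,T-t\}$. An optimal trajectory from $(x,t)$ exists by the
direct method. Its position $y$ at time $t+D$ satisfies $|y-x|\le CD$, either
because $D=1$ or by \ref{H3} and the observation above. We may thus assume that its
first arc is the path $\gamma$ of Lemma~\ref{lem:reg}. Let $x'\in\Omega$ with
$\theta:=|x-x'|\le D/2$. Go from $x'$ to $x$ at unit speed, and then run through
$\gamma$, uniformly accelerated, in time $D-\theta$. This changes the cost by at
most $C\theta$, so $v(x',t)\le v(x,t)+C|x-x'|$. Since $\Omega$ is convex, the local
bound is global.
\end{proof}

Let $D_0\le1$ be a constant, to be fixed in Proposition~\ref{prop:lower}. By the
\emph{model problem} we mean
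\[
\bar v(x)=\min\{\cJ(\gamma):\ \gamma(0)=x,\ \gamma([0,D])\subset\Omega\},\qquad
\cJ(\gamma):=\cA(\gamma)+\Psi(\gamma(D)),
\]
with $D=N\dt\le D_0$ and $\Lip(\Psi)\le\Lambda$. We write $\bar V$ for its SL
approximation at time $0$.

Cut $[t_n,T]$ at grid times into blocks of length at most $D_0$, all but the last of
length at least $D_0/2$. On a block $[s,s+D]$, the function $v(\cdot,s)$ is the
value of a model problem with $\Psi=e^{-\lambda D}v(\cdot,s+D)$. The scheme is
monotone, and a constant added at time $s+D$ reaches time $s$ multiplied by
$e^{-\lambda D}$. Summing over the blocks, we see that
\begin{equation}\label{eq:reduction}
\begin{gathered}
\pm(\bar V-\bar v)\le\mathcal E\ \text{ for all model problems}
\quad\Longrightarrow\quad\pm(V-v)\le C\,\Theta\,\mathcal E,\\
\text{where }\ \Theta:=1+\min\{T,1/\lambda\},
\end{gathered}
\end{equation}
for either sign and any $\mathcal E\ge0$.

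\paragraph{The discrete cost functional.}
A \emph{strategy} assigns to each $n<N$ and each node $X_n$ a velocity $q_n$ with
$X_n+\dt\,q_n\in\Omega$. It generates a Markov chain from the node $X_0=x$, in which
$X_{n+1}=x_j$ with probability $\beta_j(X_n+\dt\,q_n)$. The scheme is the Bellman
equation of this chain. Hence, as in \cite{KD}, backward induction gives
\begin{equation}\label{eq:chain}
\bar V(x)=\min_{\text{strategies}}\E\Bigl[\sum_{n=0}^{N-1}\dt\,L(X_n,t_n,q_n)+\Psi(X_N)\Bigr].
\end{equation}

\begin{remark}
In \cite[Theorem 3.1]{AM} the numerical solution is identified with the minimum of
a cost along one deterministic trajectory. We do not use this identity, which does
not hold in general. For $f\equiv1$, $g=0$, $\lambda=0$ and $\dt=\dx/2$ on a uniform
grid of the line, the scheme returns a binomial average of $\psi$. A kink of $\psi$
then produces an error of order $\sqrt{\dx}$.
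\end{remark}

Write $\xi_{n+1}=X_{n+1}-X_n-\dt\,q_n$, and let $\E_n$ be the expectation
conditional on $X_0,\dots,X_n$.

\begin{lemma}\label{lem:noise}
We have $\E_n\xi_{n+1}=0$, $|\xi_{n+1}|\le\dx$ and
\begin{gather}
\E_n|\xi_{n+1}|^2\le\min\{\dx^2,\ (\kappa+1)\dx\,\dt\,|q_n|\}\le C\eps\dt(1+|q_n|),\label{eq:var}\\
\E_ne^{a\cdot\xi_{n+1}}\le\exp\bigl(C\eps\dt(1+|q_n|)|a|^2\bigr)\qquad\text{for }|a|\le1/\eps.\label{eq:exp}
\end{gather}
\end{lemma}

\begin{proof}
The first two claims follow from \eqref{eq:mesh}. The last condition in
\eqref{eq:mesh}, applied to $w=|\cdot-X_n|$, gives
$\E_n|X_{n+1}-X_n|\le\kappa\dt|q_n|$, and \eqref{eq:var} follows. If $\dt\ge\dx$,
then $\dx^2=\eps\dt$ and \eqref{eq:exp} follows from Hoeffding's lemma. Otherwise
$|a\cdot\xi_{n+1}|\le1$, and we use \eqref{eq:var} and $e^s\le1+s+s^2$ for $|s|\le1$.
\end{proof}

\begin{lemma}\label{lem:expand}
Let $D=N\dt\le1$, and let $\gamma\in W^{2,\infty}$ be a path in $\Omega$ with
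$\gamma(0)=x$ and $|\dot\gamma|+|\ddot\gamma|\le C$. Put $e_n=X_n-\gamma(t_n)$,
$w_n=q_n-\dot\gamma(t_n)$ and $p_n=p(t_n)$. Let $\cR_n$ be the Taylor remainder in
\eqref{eq:taylor} at $(\gamma(t_n),t_n,\dot\gamma(t_n))$ with increments $e_n,w_n$.
Then, along every path of the chain,
\begin{align*}
\sum_n\dt\,L(X_n,t_n,q_n)={}&\cA(\gamma)+p_N\cdot e_N-\sum_np_n\cdot\xi_{n+1}+\sum_n\dt\,\cR_n\\
&+\sum_n\int_{t_n}^{t_{n+1}}\mu(t)\cdot(\gamma(t)-X_{n+1})\,dt+O(\dt).
\end{align*}
\end{lemma}

\begin{proof}
Let $L_x^n$ be the value of $L_x$ along $\gamma$ at $t_n$. The left side equals
\[
\cA(\gamma)+\sum_n\dt\,(L_x^n\cdot e_n+p_n\cdot w_n+\cR_n)+O(\dt).
\]
Since $\dt\,w_n=e_{n+1}-e_n-\xi_{n+1}+O(\dt^2)$ and $e_0=0$, summation by parts gives
\[
\sum_n\dt\,p_n\cdot w_n=p_N\cdot e_N-\sum_np_n\cdot\xi_{n+1}
-\sum_n(p_{n+1}-p_n)\cdot e_{n+1}+O(\dt).
\]
By \eqref{eq:mu} and $|e_n|\le\diam\Omega$,
\[
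(p_{n+1}-p_n)\cdot e_{n+1}=\dt\,L_x^{n+1}\cdot e_{n+1}
+\int_{t_n}^{t_{n+1}}\mu\cdot(X_{n+1}-\gamma)\,dt+O(\dt^2).
\]
The terms containing $L_x$ telescope to $O(\dt)$.
\end{proof}

\paragraph{The estimate from below.}
We compare each path of the chain with a minimizer chosen according to the endpoint
of that path. This choice depends on the future, and its price is the logarithm of
the number of candidates. The maximal inequality in Step 3 is the finite class bound
for offset processes used in online regression \cite{RS}.

\begin{proposition}\label{prop:lower}
If $D_0$ is small enough, then $\bar V(x)\ge\bar v(x)-C(\dt+\eps|\log\eps|)$ at every node.
\end{proposition}

\begin{proof}
Take an optimal strategy in \eqref{eq:chain}. Comparison with $q_n\equiv0$ gives
$\E\sum\dt|q_n|^2\le C$. By \eqref{eq:var}, the martingale $S_n=\xi_1+\dots+\xi_n$
satisfies $\E|S_n|^2\le C\eps$.

\medskip\noindent\textbf{Step 1. A finite family of minimizers.}
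Let $\mathcal N\subset\Omega$ be an $\eps$-net with at most $C\eps^{-d}$ points. For
$y\in\mathcal N$ let $\gamma^y$ be a regular minimizer of
$\cA(\gamma)+\Lambda|\gamma(D)-y|$ starting at $x$. Given $z\in\Omega$, use the
variation $\gamma^y+\theta\chi(t)(z-\gamma^y)$, where $0\le\chi\le1$, $\chi(0)=0$ and
$\chi(D)=1$. Let $\theta\downarrow0$, and then shrink the support of $\chi$ to
$\{D\}$. Since the norm is convex and $\mu$ is bounded, we get
\[
p^y(D)\cdot(z-\gamma^y(D))\ge\Lambda|\gamma^y(D)-y|-\Lambda|z-y|.
\]
With $z=X_N$ and $\Lip(\Psi)\le\Lambda$, this yields
\begin{equation}\label{eq:low1}
\cA(\gamma^y)+p^y_N\cdot e^y_N+\Psi(X_N)\ge\cJ(\gamma^y)-2\Lambda|X_N-y|
\ge\bar v(x)-2\Lambda|X_N-y|.
\end{equation}

\medskip\noindent\textbf{Step 2. The quadratic terms.}
Fix a ball of bounded radius containing all the vectors $p^y(t)$. Let $\hat p_n$ be
the projection of $L_q(X_n,t_n,q_n)$ onto it, and put $a_n^y=p_n^y-\hat p_n$. Then
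$|a_n^y|\le C\min\{1,|w_n^y|+|e_n^y|\}$. As $|q_n|\le C+|w_n^y|$, it follows that
\[
(1+|q_n|)|a_n^y|^2\le C(|w_n^y|^2+|e_n^y|^2).
\]
Moreover $|e_n^y|\le\sum_{l<n}\dt|w_l^y|+|S_n|+C\dt$, so
\[
\sum_n\dt|e_n^y|^2\le3D_0^2\sum_n\dt|w_n^y|^2+3\sum_n\dt|S_n|^2+C\dt^2.
\]
By \eqref{eq:taylor} we can now fix $D_0$ and $c_1>0$ such that
\begin{equation}\label{eq:low2}
\sum_n\dt\,\cR_n^y\ge c_1\sum_n\dt(1+|q_n|)|a_n^y|^2-C\sum_n\dt|S_n|^2-C\dt.
\end{equation}

\medskip\noindent\textbf{Step 3. The maximal inequality.}
Define
\[
Z^y=\sum_n\bigl(a_n^y\cdot\xi_{n+1}-c_1\dt(1+|q_n|)|a_n^y|^2\bigr).
\]
On each path of the chain apply Lemma~\ref{lem:expand} to $\gamma^y$, where
$|y-X_N|\le\eps$. The terms containing $\mu$ are nonnegative by \eqref{eq:reg}. By
\eqref{eq:low1} and \eqref{eq:low2}, the total cost of the path is at least
\[
\bar v(x)-C(\dt+\eps)-\sum_n\hat p_n\cdot\xi_{n+1}-C\sum_n\dt|S_n|^2-\max_{y\in\mathcal N}Z^y.
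\]
The first sum does not depend on $y$ and has mean zero. The second has mean
$O(\eps)$. For fixed $y$, the vector $a_n^y$ is a bounded function of $X_n$. So
\eqref{eq:exp} gives $\E\exp(c_2Z^y/\eps)\le1$ for a small constant $c_2$. By
Jensen's inequality,
\[
\E\max_yZ^y\le\frac\eps{c_2}\log\sum_{y\in\mathcal N}\E\,e^{c_2Z^y/\eps}
\le C\eps|\log\eps|.\qedhere
\]
\end{proof}

\paragraph{Following a given path.}
For the estimate from above we steer the chain along a path $z$ by a linear
feedback. The feedback respects the constraint if its gain exceeds the logarithmic
derivatives of the distances $\delta_i(z)$. In the next lemma the gain is of order
$1/r$. The case $r=\rho$ is enough for general meshes, and $r\ne\rho$ is needed for
tensor grids. The subscript $n$ denotes evaluation at $t_n$.

\begin{lemma}\label{lem:track}
Let $z:[0,D]\to\Omega$ be Lipschitz, let $r,\rho:[0,D]\to(0,\infty)$ be
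$M$-Lipschitz, and let $0<\eta\le h$. Assume that
\begin{enumerate}[label=(\alph*)]
\item $|z(0)-x|\le Mh$, \ $h\le\rho\le M$, \ $r\le\rho$ \ and \ $h\rho\le Mr^2$;
\item $|\dot z|\le Mr/\rho$ \ and \ $|n_i\cdot\dot z|\le M\delta_i(z)/r$ \ a.e., for all $i$;
\item $\E_n|\xi_{n+1}|^2\le M\eta\,\dt\,(|q_n|+r_n/\rho_n)$ for every strategy.
\end{enumerate}
Put $\bar q_n=(z_{n+1}-z_n)/\dt$, $e_n=X_n-z_n$ and $w_n=q_n-\bar q_n$. There is a
strategy such that, with constants depending only on $M$,
\begin{equation}\label{eq:track}
\begin{gathered}
\max_n|\E e_n|+\sum_n\dt\,|\E w_n|\le Ch,\qquad\E|e_n|^2\le Ch\rho_n,\\
\sum_n\dt\,\E|w_n|^2\le C\Bigl(h+\eta\int_0^D\frac{dt}\rho\Bigr).
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
By (a), $\rho\ge r\ge c\dt$. So $r$ and $\rho$ vary by bounded factors during one
step, and $\omega_n:=\int_{t_n}^{t_{n+1}}dt/r$ is bounded and comparable to
$\dt/r_n$. Let $\theta_n=e^{-4M\omega_n}$ and choose
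\[
X_n+\dt\,q_n=z_{n+1}+\theta_n(X_n-z_n).
\]
The value of $\delta_i$ at this point is
$\delta_i(z_{n+1})-\theta_n\delta_i(z_n)+\theta_n\delta_i(X_n)$, which is
nonnegative by (b). We have thus defined a strategy, and
\[
e_{n+1}=\theta_ne_n+\xi_{n+1},\qquad w_n=-\frac{1-\theta_n}{\dt}\,e_n,\qquad
\frac{1-\theta_n}{\dt}\le\frac C{r_n}.
\]
Since $\E e_{n+1}=\theta_n\E e_n$, both $|\E e_n|$ and $\sum\dt|\E w_n|$ are at most
$|e_0|\le Mh$. Also $|\E w_n|\le Ch/r_n\le Cr_n/\rho_n\le C$.

Let $\Sigma=r^2/\rho$. Then $|\dot\Sigma|\le3M\Sigma/r$, so
$\Sigma_{n+1}\ge e^{-3M\omega_n}\Sigma_n$. We claim that
\[
\Var e_n:=\E|e_n-\E e_n|^2\le K_0\eta\Sigma_n
\]
for a large constant $K_0\ge1$. This is clear for $n=0$. If it holds for $n$, then
\[
\Var w_n\le CK_0\eta/\rho_n\le CK_0(r_n/\rho_n)^2,
\qquad\text{and so}\quad\E|q_n|\le C\sqrt{K_0}\,r_n/\rho_n.
\]
By (c), and because $e^{-3M\omega_n}-e^{-4M\omega_n}\ge c\,\omega_n$, we get for large $K_0$
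\[
\Var e_{n+1}\le\eta\Sigma_n\bigl(K_0e^{-4M\omega_n}+C\sqrt{K_0}\,\omega_n\bigr)
\le K_0\eta\Sigma_ne^{-3M\omega_n}\le K_0\eta\Sigma_{n+1}.
\]
This proves the claim. Since $\Sigma\le\rho$, the bounds on the means and the
variances give \eqref{eq:track}.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $x$ be a node, and let $\zeta:[0,D]\to\Omega$ be a Lipschitz path with
$\zeta(0)=x$ and $|\dot\zeta|\le C$.
\begin{enumerate}[label=(\roman*)]
\item If $\zeta$ consists of $K$ polynomial arcs of degree at most $k+2$, then
\[
\bar V(x)\le\cJ(\zeta)+C(h+K\eps|\log h|).
\]
\item If $\Omega$ is a box, $\mathbf I_1$ is multilinear interpolation on a tensor
grid, and $\zeta\in W^{2,\infty}$ with $|\ddot\zeta|\le C$, then
\[
\bar V(x)\le\cJ(\zeta)+C(h+\dx|\log h|).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Fix an interior point $x_\circ$ of $\Omega$ and put $z=(1-h)\zeta+hx_\circ$. Then
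$\delta_i(z)\ge ch$ and $\cJ(z)\le\cJ(\zeta)+Ch$. Suppose that a strategy satisfies
\eqref{eq:track} with $\rho(D)=h$. Jensen's inequality gives
$\sum\dt\,L(z_n,t_n,\bar q_n)\le\cA(z)+C\dt$. We apply \eqref{eq:taylor} at the
deterministic points $(z_n,t_n,\bar q_n)$ and take expectations. Since
$\E|e_N|\le Ch$, we obtain
\begin{equation}\label{eq:upper}
\bar V(x)\le\cJ(\zeta)+C\Bigl(h+\eta\int_0^D\frac{dt}\rho\Bigr).
\end{equation}

(i) On each arc, $\delta_i(z)$ is a nonzero polynomial. Let $\mathcal Z$ consist of
$D$ and of the real parts of all complex roots of these polynomials, so that
$\#\mathcal Z\le CK$. Then
\[
\frac{|n_i\cdot\dot z|}{\delta_i(z)}\le\min\Bigl\{\frac Ch,\frac{k+2}{\dist(t,\mathcal Z)}\Bigr\}.
\]
By \eqref{eq:var}, Lemma~\ref{lem:track} applies with
$r=\rho=h+\dist(\cdot,\mathcal Z)$ and $\eta=\eps$. It remains to note that
$\int dt/\rho\le CK|\log h|$.

(ii) The law of a coordinate of $X_{n+1}$ depends only on the same coordinate of the
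foot, and is given by linear interpolation on an interval. We can therefore apply
Lemma~\ref{lem:track} with $d=1$ to each coordinate separately. By \eqref{eq:var} in
one dimension, (c) holds with $\eta=\dx$.

Let $z$ now denote one coordinate, and let $\delta(t)\ge ch$ be its distance from the
endpoints of the corresponding interval. Put
\[
\rho=h+\min\{t,D-t\},\qquad r=\min\{\sqrt\delta,\rho\}.
\]
Then (a) holds. We claim that $|\dot z|\le C\delta/r$. If $\min\{t,D-t\}<h$, then
$\delta/r\ge c$ and the claim is clear. Otherwise $t\pm r/2\in[0,D]$. Since
$z(t\pm r/2)$ lies in the interval, Taylor's formula gives
$|\dot z|\,r/2\le\delta+Cr^2\le C\delta$, which proves the claim.

The claim is the second condition in (b). Where $r<\rho$, it reads
$|\dot z|\le C\sqrt\delta=Cr$. This gives the first condition in (b) and the
Lipschitz bound for $r$. Now use \eqref{eq:upper} and $\int dt/\rho\le C|\log h|$.
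\end{proof}

\paragraph{The structure of optimal trajectories.}
It remains to approximate a minimizer by few polynomial arcs. For a face $F$ of
$\Omega$ (the case $F=\Omega$ is included), let $\cT_F$ be the linear space parallel
to $F$ and $\Pi_F$ the orthogonal projection onto $\cT_F$.

\begin{lemma}\label{lem:partition}
Let $\gamma\in W^{2,\infty}$ be a path in $\Omega$ satisfying \eqref{eq:reg}, and let
$\ell>0$ be small. Up to finitely many points, $[0,D]$ is the disjoint union of at
most $C\ell^{-1}|\log\ell|^{2m}$ open intervals $J$ of length at most $\ell$, each of
which is
\begin{itemize}
\item \emph{short}: $|J|\le\ell^k$; or
\item \emph{flat}: there are a face $A\supset\gamma(J)$ and a polynomial $Q$ of degree
at most $k-2$ such that $|\Pi_A\mu|+|\ddot\gamma-Q|\le C\ell^{k-1}$ a.e.\ on $J$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $J\subset(0,D)$ be an open interval with $|J|\le\ell$. Let $\cI_0(J)$ be the set
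of indices $i$ for which $\delta_i(\gamma)$ vanishes identically on $J$. Let $\cI(J)$
be the set of those for which it vanishes somewhere on $J$, but not identically.
Note that $\cI(J')\subset\cI(J)$ for $J'\subset J$. We will prove:
\begin{itemize}
\item[$(*)$] If $\cI(J)$ is empty, then $J$ is flat. In general, $J$ can be cut into
at most $C|\log\ell|^2$ intervals $J'$, each of which is short, or flat, or satisfies
$\cI(J')\subsetneq\cI(J)$.
\end{itemize}
The lemma follows by cutting $[0,D]$ into at most $2/\ell$ intervals of length at
most $\ell$ and applying $(*)$ in $m$ rounds.

\medskip\noindent\textbf{Step 1. The effective force.}
Let $A=\{y\in\Omega:\delta_i(y)=0\text{ for }i\in\cI_0(J)\}$ and
\[
W=\{w\in\cT_A:\ n_i\cdot w=0\text{ for }i\in\cI(J)\},\qquad W'=\cT_A\cap W^\perp.
\]
There are finitely many possibilities for these objects, so constants may depend on
them. Let $\Phi(x,t,q)$ be the unique vector of $W$ with $R-H\Phi\perp W$, and let
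$\varphi=\Pi_A(R-H\Phi)\in W'$. Both are functions of class $C^{k-1}$, with bounded
derivatives for bounded $q$. Put
\[
\phi(t)=\varphi(\gamma,t,\dot\gamma),\qquad a(t)=\ddot\gamma-\Phi(\gamma,t,\dot\gamma).
\]

For $t\in J$ let $F=F(t)$ be the face that contains $\gamma(t)$ in its relative
interior. Then $F\subset A$ and $W\subset\cT_F\subset\cT_A$. The second derivative of
$\delta_i(\gamma)$ vanishes a.e.\ on the zero set of $\delta_i(\gamma)$. Hence
$\ddot\gamma\in\cT_F$, and so $a\in\cT_F$, for a.e.\ $t$. By \eqref{eq:reg} we also
have $\Pi_F\mu=0$. From \eqref{eq:mu} we get $\Pi_A\mu=\Pi_AHa-\phi$. Therefore,
a.e.\ on $J$,
\begin{equation}\label{eq:force}
a=G\,\Pi_F\phi,\qquad|a|+|\Pi_A\mu+\phi|\le C|\Pi_F\phi|,
\end{equation}
where $G=(\Pi_FH|_{\cT_F})^{-1}$ satisfies $cI\le G\le CI$ on $\cT_F$.

\medskip\noindent\textbf{Step 2. Polynomial approximation.}
On an interval $J'\subset J$, let $\Gamma$ solve
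$\ddot\Gamma=\Phi(\Gamma,t,\dot\Gamma)$ with the same initial position and velocity
as $\gamma$. For small $\ell$ it exists on $J'$ and is bounded in $C^{k+1}$. By
\eqref{eq:force} and Gronwall's lemma,
$|\gamma-\Gamma|+|\dot\gamma-\dot\Gamma|\le C\ell\sup_{J'}|\phi|$. Let $P$ and $Q$ be
Taylor polynomials of degree $k-2$ of $\varphi(\Gamma,t,\dot\Gamma)$ and
$\Phi(\Gamma,t,\dot\Gamma)$. Then $P$ takes values in $W'$, and on $J'$
\begin{equation}\label{eq:poly}
|\phi-P|\le C\bigl(\ell\sup_{J'}|\phi|+\ell^{k-1}\bigr),\qquad
|\ddot\gamma-Q|\le C\bigl(\sup_{J'}|\phi|+\ell^{k-1}\bigr).
\end{equation}
In particular, $J'$ is flat if $\sup_{J'}|\phi|\le C\ell^{k-1}$. If $\cI(J)$ is
empty, then $W'=\{0\}$ and $\phi=0$, so $J$ is flat.

\medskip\noindent\textbf{Step 3. Intervals on which the force is nearly constant.}
Let $\sigma\in(0,1)$ be a constant, to be fixed in Step 4. Call $J'$ \emph{steady} if
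$|\phi-w|\le\sigma|w|$ on $J'$ for some $w\in W'\setminus\{0\}$. We show that $J$ can
be cut into $C|\log\ell|$ intervals that are steady or flat.

Suppose that $|\phi|\le C_j\ell^j$ on $J'$, where $0\le j\le k-2$. This is true for
$j=0$ and $J'=J$. By \eqref{eq:poly}, $|\phi-P|\le\vartheta:=C_j'\ell^{j+1}$ on $J'$.
Cut $J'$ into at most $2k$ intervals, on each of which either
$|P|\le2\vartheta/\sigma$ or $|P|\ge2\vartheta/\sigma$.

On those of the first kind $|\phi|\le C_{j+1}\ell^{j+1}$. They are flat if $j+1=k-1$,
and otherwise we repeat the argument with $j+1$.

On those of the second kind, $P$ takes values in a spherical shell of $W'$ whose
radii have ratio at most $C/\ell$. Cover the shell by $C|\log\ell|$ closed balls with
centers $w$ in the shell and radii $\sigma|w|/2$. For each center, the polynomial
$|P-w|^2-\sigma^2|w|^2/4$ vanishes identically or has at most $2k$ roots. After
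cutting at these roots, $P$ stays in a single ball on each interval. There
$|\phi-w|\le\sigma|w|/2+\vartheta\le\sigma|w|$, so the interval is steady.

\medskip\noindent\textbf{Step 4. A convex function on steady intervals.}
For a unit vector $\nu\in W'$ put $Y_\nu(y)=\nu\cdot y-\min_{y'\in A}\nu\cdot y'$. Let
$\omega(\nu)\in(0,1]$ be the smallest nonzero number among the $|\Pi_F\nu|$, with $F$
a face of $A$, and the $Y_\nu(y)$, with $y$ a vertex of $A$. Let $c_0$ be small in
terms of $\diam\Omega$ and the constants in Step 1. Cover the unit sphere of $W'$ by
finitely many open balls with centers $\nu$ and radii $c_0\omega(\nu)/2$, and let
$\sigma$ be the smallest of these radii. If $J'$ is steady, there are $s>0$ and one
of these finitely many centers $\nu$ such that, with $\omega=\omega(\nu)$,
\[
|\phi-s\nu|\le c_0\omega s\qquad\text{on }J'.
\]
Consider $Y(t)=Y_\nu(\gamma(t))\ge0$. Since $\nu\perp W$, we have
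$\ddot Y=\nu\cdot a$. For a.e.\ $t\in J'$ there are two cases.

If $\Pi_F\nu\ne0$, then $|\Pi_F\nu|\ge\omega$, and \eqref{eq:force} gives
\[
\ddot Y=\Pi_F\nu\cdot G\,\Pi_F\phi\ge s|\Pi_F\nu|\bigl(c|\Pi_F\nu|-Cc_0\omega\bigr)
\ge\tfrac c2\omega^2s.
\]

If $\Pi_F\nu=0$, then $|\Pi_F\phi|\le c_0\omega s$, and \eqref{eq:force} gives
$|\Pi_A\mu+s\nu|\le Cc_0\omega s$. Take $y\in A$ with $Y_\nu(y)=0$. By \eqref{eq:reg},
\[
0\ge\mu\cdot(y-\gamma)\ge sY(t)-Cc_0\omega s\diam\Omega,
\]
so $Y(t)<\omega$. But $Y_\nu$ is constant on $F$, and hence $Y(t)$ is the value of
$Y_\nu$ at a vertex of $A$. It follows that $Y(t)=0$.

Thus $\ddot Y\ge cs$ a.e.\ on $\{Y>0\}$, while $\ddot Y=0$ a.e.\ on $\{Y=0\}$. So $Y$
is convex on $J'$, and its zero set is an interval, possibly empty or a point.

\medskip\noindent\textbf{Step 5. Removal of a facet.}
On the interval $\{Y=0\}$ the path stays in a proper face of $A$. If this interval
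has nonempty interior, some index passes there from $\cI$ to $\cI_0$, as required
in $(*)$.

Let $J''$ be one of the at most two remaining parts of $J'$, and let $t_*$ minimize
$|\dot Y|$ on its closure. Then $|\nu\cdot\dot\gamma(t)|\ge cs|t-t_*|$ on $J''$. The
vectors $\Pi_An_i$, $i\in\cI(J)$, span $W'$, and $\dot\gamma\in\cT_A$. Hence for each
$t\in J''$ there is $i\in\cI(J)$ with
\[
|n_i\cdot\dot\gamma(t)|\ge cs|t-t_*|.
\]
On the other hand, $|n_i\cdot\ddot\gamma|=|n_i\cdot a|\le Cs$ on $J'$. So
$n_i\cdot\dot\gamma(t')\ne0$ for all $t'\in J''$ with $|t'-t|<c'|t-t_*|$, where $c'$
does not depend on $s$. At these times $\delta_i(\gamma)>0$, because a zero would be
an interior minimum. The index $i$ is therefore absent from $\cI$ on this
subinterval. A geometric subdivision around $t_*$ now cuts $J''$ into $C|\log\ell|$
intervals with a smaller set $\cI$, and at most two short intervals. Together with
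Step 3 this proves $(*)$.
\end{proof}

\begin{lemma}\label{lem:spline}
Let $\gamma$ and $\ell$ be as in Lemma~\ref{lem:partition}. There is a Lipschitz path
$\zeta$ in $\Omega$, with the same endpoints as $\gamma$ and with $|\dot\zeta|\le C$,
that consists of at most $C\ell^{-1}|\log\ell|^{2m}$ polynomial arcs of degree at
most $k+2$ and satisfies $\cA(\zeta)\le\cA(\gamma)+C\ell^{2k}$.
\end{lemma}

\begin{proof}
On each interval $J=(s,s')$ of Lemma~\ref{lem:partition} we construct a polynomial
arc in $\Omega$ that agrees with $\gamma$ at $s$ and $s'$ and satisfies
\begin{equation}\label{eq:arc}
|\zeta-\gamma|+|\dot\zeta-\dot\gamma|\le C\ell^k,\qquad
|\mu\cdot(\gamma-\zeta)|\le C\ell^{2k}.
\end{equation}
If $J$ is short we take the chord, for which $|\dot\zeta-\dot\gamma|\le C|J|$ and
$|\zeta-\gamma|\le C|J|^2$.

If $J$ is flat, let $P$ be the polynomial with $\ddot P=\Pi_AQ$ that agrees with
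$\gamma$ at $s$ and $s'$. It lies in the affine hull of $A$, and
$|\ddot P-\ddot\gamma|\le C\ell^{k-1}$. Hence
\[
|P-\gamma|\le C_1\ell^{k-1}(t-s)(s'-t),\qquad|\dot P-\dot\gamma|\le C\ell^k.
\]
Fix $x_A\in A$ and $r_A>0$ such that $x_A+w\in A$ whenever $w\in\cT_A$ and
$|w|\le r_A$. Set
\[
\theta(t)=r_A^{-1}C_1\ell^{k-1}(t-s)(s'-t),\qquad\zeta=(1-\theta)P+\theta x_A.
\]
For small $\ell$ we have $0<\theta\le1$ on $J$, and
\[
\zeta=(1-\theta)\gamma+\theta\Bigl(x_A+(1-\theta)\frac{P-\gamma}\theta\Bigr)\in A.
\]
Furthermore $|\zeta-\gamma|\le C\ell^{k+1}$ and $|\dot\zeta-\dot\gamma|\le C\ell^k$.
Since $\zeta-\gamma\in\cT_A$ and $|\Pi_A\mu|\le C\ell^{k-1}$, we obtain
\eqref{eq:arc}.

Finally, \eqref{eq:taylor}, an integration by parts and \eqref{eq:arc} give
\[
\cA(\zeta)-\cA(\gamma)\le\int_0^D\Bigl(\mu\cdot(\gamma-\zeta)
+C|\zeta-\gamma|^2+C|\dot\zeta-\dot\gamma|^2\Bigr)dt\le C\ell^{2k}.\qedhere
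\]
\end{proof}

\paragraph{The main result.}
Recall that $\eps=\min\{\dx,\dx^2/\dt\}$ and $\Theta=1+\min\{T,1/\lambda\}$.

\begin{theorem}\label{th:main}
Let $\Omega$ be a convex polytope with $m$ facets, and let $\lambda\ge0$. Assume
\ref{H1}--\ref{H3} for some $k\ge2$, and assume \eqref{eq:mesh}. There are
$C,h_0>0$, independent of $T$, such that the following holds for $\dt+\dx\le h_0$.
\begin{enumerate}[label=(\roman*)]
\item At all nodes and time levels,
\[
-C\Theta\bigl(\dt+\eps|\log\eps|\bigr)\le V-v\le
C\Theta\bigl(\dt+\eps^{\frac{2k}{2k+1}}|\log\eps|^{2m+1}\bigr).
\]
The same bounds hold with $\dx$ in place of $\eps$.
\item If $\Omega$ is a box and $\mathbf I_1$ is multilinear interpolation on a tensor
grid, then
\[
\|v-V\|_\infty\le C\Theta\bigl(\dt+\dx|\log\dx|\bigr).
\]
\end{enumerate}
If the hypotheses hold for every $k$, then for each $\alpha\in(0,1)$ and small
$\dt+\dx$ we have $\|v-V\|_\infty\le C_\alpha\Theta(\dt+\dx^\alpha)$ on all meshes
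satisfying \eqref{eq:mesh}.
\end{theorem}

\begin{proof}
By \eqref{eq:reduction} it is enough to treat the model problem.
Proposition~\ref{prop:lower} gives the bound from below. For the bound from above,
let $\gamma$ be a regular minimizer for $\bar v(x)$. Lemma~\ref{lem:spline} and
Proposition~\ref{prop:upper}(i) give
\[
\bar V(x)-\bar v(x)\le C\bigl(h+\ell^{2k}+\eps\,\ell^{-1}|\log\ell|^{2m}|\log h|\bigr).
\]
Take $\ell=\eps^{1/(2k+1)}$ and use $\eps\le h\le2(\dt+\eps)$. The error bounds are
increasing functions of small $\eps$, and $\eps\le\dx$. This proves (i). For (ii),
apply Proposition~\ref{prop:upper}(ii) with $\zeta=\gamma$. The last claim follows
from (i) with $2k/(2k+1)>\alpha$.
\end{proof}

\section{Test problems and sharpness}\label{sec:4}

We now give two test problems in which the error is bounded from below by proof
rather than by computation. In both,
\[
\Omega=[0,2]^2,\quad T=1,\quad\lambda=0,\quad f=b(t)+u,\quad
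g=\tfrac12|u|^2,\quad\psi=0.
\]
The drift $b$ makes the optimal trajectory run along the lower side of $\Omega$,
taking off and landing infinitely often.

\paragraph{The mesh.}
Let $\tau=1/N$ and $\dt=\tau$. The nodes are the points $(i\tau,l\tau/2)\in\Omega$
with $i,l$ integers and $i+l$ even, together with all points $(i\tau,0)$ and
$(i\tau,2)$. The edges join consecutive nodes on each vertical line and on the two
horizontal sides. They also join $(i\tau,l\tau/2)$ to $((i+1)\tau,(l\pm1)\tau/2)$
when $i+l$ is even and both points are in $\Omega$. This is a shape-regular
triangulation with $\dx=\sqrt5\,\tau/2$. We use piecewise linear interpolation.

Suppose that $X_n$ is not on a horizontal side and that $|q_n-(1,0)|\le1/8$. Then the
foot is within $\tau/8$ of the midpoint of a vertical edge of length $\tau$. The two
endpoints of this edge carry total weight at least $7/8$, and their heights differ
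from that of the foot by at least $3\tau/8$. So the second component of $\xi_{n+1}$
satisfies
\begin{equation}\label{eq:crosswind}
\E_n\xi_{n+1,2}^2\ge\tau^2/10.
\end{equation}

\begin{theorem}\label{th:sharp}
Consider the problem and the meshes just described.
\begin{enumerate}[label=(\roman*)]
\item For every $k\ge2$ there is a drift $b$, independent of $\tau$ and satisfying
\ref{H1}, such that for all small $\tau$
\[
V(0,0)-v(0,0)\ge c\,\tau^{\frac{2k}{2k+1}}|\log\tau|^{-4k-4}.
\]
\item There is a drift $b$, independent of $\tau$ and satisfying \ref{H1} for every
$k$, such that for all small $\tau$
\[
V(0,0)-v(0,0)\ge c\,\tau\exp\bigl(\tfrac12\sqrt{|\log\tau|}\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1. The drift.}
Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$. For
$j\ge j_0$ let $\ell_j,a_j\in(0,1]$ satisfy $\sum\ell_j\le1/4$ and
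$a_j\ell_j^{-k-1}\to0$. Put $s_{j_0}=0$, $s_{j+1}=s_j+2\ell_j$ and
\[
y(t)=\sum_ja_j\,\chi\Bigl(\frac{t-s_j}{\ell_j}\Bigr),\qquad
\alpha(t)=\sum_j\frac{a_j}{\ell_j^2}\,\chi\Bigl(\frac{t-s_j-\ell_j}{\ell_j}\Bigr).
\]
Then $y\in C^{k+1}$, $\alpha\in C^{k-1}$ and $\alpha y\equiv0$. The drift
\[
b(t)=\Bigl(1,\ \dot y(t)-\int_t^1\alpha(s)\,ds\Bigr)
\]
satisfies \ref{H1}, and $L=\frac12|q-b(t)|^2$. For the admissible path
$\gamma(t)=(t,y(t))$ we have $p=(0,\int_t^1\alpha)$ and $\mu=(0,-\alpha)$.

Take an optimal strategy from $X_0=0$. Let $Y_n\ge0$ be the second coordinate of
$X_n$, and let $\tilde w_n=q_n-(\gamma(t_{n+1})-\gamma(t_n))/\tau$. In
Lemma~\ref{lem:expand} we have $p_N=0$ and
$\cR_n=\frac12|w_n|^2\ge\frac14|\tilde w_n|^2-C\tau^2$. Since $v(0,0)\le\cA(\gamma)$,
\begin{equation}\label{eq:excess}
V(0,0)-v(0,0)\ge\sum_n\Bigl(\frac\tau4\,\E|\tilde w_n|^2
+\E Y_{n+1}\int_{t_n}^{t_{n+1}}\alpha\,dt\Bigr)-C\tau.
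\end{equation}
All terms of the sum are nonnegative.

\medskip\noindent\textbf{Step 2. The cost of one excursion.}
Write $a=a_j$ and $\ell=\ell_j$, and suppose that
\begin{equation}\label{eq:scale}
a\ge4\tau,\qquad a^2/\ell\le\tau.
\end{equation}
Then $\ell\ge4a\ge16\tau$. We claim that the time steps contained in
$[s_j,s_{j+1}]$ contribute at least $ca^2/\ell$ to the sum in \eqref{eq:excess}.

Let $c_3=1/2000$, and let $\mathcal W$ be the sum of $\tau\E|\tilde w_n|$ over these
steps. If $\mathcal W\ge c_3a$, the claim follows from the Cauchy--Schwarz
inequality. So assume that $\mathcal W<c_3a$. Put
\[
e_n=Y_n-y(t_n),\qquad\Xi(e)=\sqrt{a^2+e^2}-a,\qquad F_n=\E\,\Xi(e_n).
\]
The function $\Xi$ is convex and $1$-Lipschitz, and
$e_{n+1}=e_n+\tau\tilde w_{n,2}+\xi_{n+1,2}$. Hence
\begin{equation}\label{eq:mono}
F_{n+1}\ge F_n-\tau\E|\tilde w_n|.
\end{equation}

We show that $F_n\ge2c_3a$ at some grid time of the plateau
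$[s_j+\ell/4,s_j+3\ell/4]$. Suppose not. The plateau contains at least
$\ell/(4\tau)$ steps, and on them $y=a$ and $\tilde w_n=q_n-(1,0)$. Let
$\mathcal G_n$ be the event that $|e_n|\le a/2$ and $|\tilde w_n|\le1/8$. Since
$\Xi(a/2)\ge a/10$, Markov's inequality gives, summing over these steps,
\[
\sum_n\Prob(\mathcal G_n)\ge\frac\ell{4\tau}(1-20c_3)-\frac{8\mathcal W}\tau\ge\frac\ell{8\tau}.
\]
On $\mathcal G_n$ we have \eqref{eq:crosswind} and $|e_{n+1}|\le a$. As
$\Xi''\ge1/(3a)$ on $[-a,a]$, we may add $\tau^2\Prob(\mathcal G_n)/(60a)$ to the
right side of \eqref{eq:mono}. At the last grid time of the plateau this gives
\[
F_n\ge\frac{\tau\ell}{480a}-c_3a\ge\frac a{480}-c_3a>2c_3a,
\]
a contradiction.

By \eqref{eq:mono}, $F_n\ge c_3a$ at all grid times in $[s_j+\ell,s_{j+1}]$. There
$y=0$, so $\E Y_n\ge F_n\ge c_3a$. On half of this interval $\alpha=a/\ell^2$, and the
claim follows.

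It remains to choose the sequences. In both tests $j_0$ is fixed and large.

\medskip\noindent\textbf{Test 1.}
Take $\ell_j=(j\log^2j)^{-1}$ and $a_j=\ell_j^{k+1}/\log j$, so that
\[
a_j^2/\ell_j=j^{-2k-1}(\log j)^{-4k-4}.
\]
Let $K=\lceil\tau^{-1/(2k+1)}\rceil$. For small $\tau$, condition \eqref{eq:scale}
holds for $K\le j\le2K$. These excursions contribute at least
$cK^{-2k}(\log K)^{-4k-4}$ to \eqref{eq:excess}, which proves (i).

\medskip\noindent\textbf{Test 2.}
Take $\ell_j=j^{-2}$ and $a_j=j^{-1}\exp(-\frac12\log^2j)$. Then
$a_j\ell_j^{-k-1}\to0$ for every $k$. Let $K=\lceil\exp\sqrt{|\log\tau|}\,\rceil$. For
small $\tau$ and $K\le j\le K+\sqrt K$ we have
\[
c\tau\le a_j^2/\ell_j=\exp(-\log^2j)\le\tau,\qquad a_j\ge c\sqrt\tau/K\ge4\tau.
\]
These excursions contribute at least $c\tau\sqrt K$, which proves (ii).
\end{proof}

\begin{remark}
Both problems are convex, and $\gamma$ satisfies \eqref{eq:reg} and $p(1)=0$. It is
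therefore optimal, and the optimal control $u=p$ is of class $C^k$ in Test 1 and
$C^\infty$ in Test 2. Its oscillation over one time step is $O(\dt)$, so regularity
of the optimal control does not restore a linear bound. By
Theorem~\ref{th:main}(ii), the same problems on a tensor grid have error
$O(\tau|\log\tau|)$. The difference comes from \eqref{eq:crosswind}: on the
triangular mesh, motion parallel to the boundary creates numerical diffusion in the
normal direction.
\end{remark}

\section{Conclusions}\label{sec:5}

For fully actuated problems with unconstrained controls and uniformly convex running
cost on a convex polytope, the SL scheme needs neither the invariance condition
\eqref{eq:inv} nor a discount to converge with order close to one. When $\dt$ is
comparable to $\dx$, its worst-case order on shape-regular triangulations is
$2k/(2k+1)$ for $C^k$ data, up to logarithms, and the worst case already occurs in
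the plane. On tensor grids of a box the error is linear up to one logarithm.

We have not optimized the powers of the logarithms, and we do not know whether
analytic data give the bound $O(\dt+\dx|\log\dx|)$ on every shape-regular
triangulation. The proofs use the convexity of $\Omega$ and the freedom to choose any
velocity. Nonconvex domains, bounded control sets and underactuated systems are not
covered.

\end{document}
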